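# N − q Experiments Identify a Causal Graph When Tests Condition on at Most q Variables and N ≥ 5q + 2

Claude

*Autonomous unpublished manuscript*

## Abstract

The bound of N − 1 experiments due to Eberhardt, Glymour and Scheines, like the logarithmic bounds that followed it, assumes that an independence test may condition on any number of variables. We remove that assumption. If tests condition on at most q variables and an experiment may randomize any set of variables, exactly N − q experiments are sufficient and in the worst case necessary to identify a causal graph on N ≥ 5q + 2 variables. For every q ≤ N − 3 we determine the worst case to within two experiments: it lies between s + ⌈log₂(N/s)⌉ and s + ⌈log₂(N/s)⌉ + 2, where s = N − q − 1. For every limit on the number of variables randomized at once, we decide whether identification is possible and find its cost within a factor of 2 + o(1). For single interventions we find the cost exactly.

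## Two Resources and Their Limitations

Suppose an experimenter wants the directed acyclic graph of causal relations among N variables that have no unrecorded common causes. She has two ways to tell a direct influence from an indirect one:

1. Randomize some variables, which cuts the edges into them.
2. Condition on some variables when testing two others for independence.

Eberhardt, Glymour and Scheines (2004) showed that if each experiment randomizes at most one variable, the worst case for N > 2 is N − 1 experiments. Their successors concentrated on the first resource. With simultaneous randomization the worst case is ⌊log₂ N⌋ + 1 (Eberhardt et al., 2005). With at most k variables randomized at a time it is governed by separating systems (Hyttinen et al., 2013; Shanmugam et al., 2015). Further savings come from choosing experiments at random (Hu et al., 2014) or from exploiting the observational equivalence class (Hauser and Bühlmann, 2014; Choo et al., 2022).

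All of these bounds treat the second resource as unlimited. On dense graphs they call for tests with up to N − 2 conditioning variables, and such tests are the least reliable ones. The 2004 paper closes by asking what becomes of the worst case when conditioning sets are bounded.

Related questions have been answered. Spirtes (2001), Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) describe what small conditioning sets reveal under passive observation. Kocaoglu et al. (2017) learn the edges of a graph of degree d with O(d log² N) experiments, even with latent variables. Mazaheri et al. (2026) do without conditional independence tests, under a weakened faithfulness assumption, using O(N²) experiments.

For arbitrary graphs there is also a standard device: randomize all variables but one, for each variable in turn (see Eberhardt, 2007). This takes N experiments and no conditioning. To our knowledge, the worst case for a general bound on conditioning was known only to lie between ⌊log₂ N⌋ + 1 and N.

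We narrow that interval to a width of at most two. Let E(N, q) be the least worst case number of experiments for an adaptive procedure whose tests condition on at most q variables. Passive observation counts as an experiment. A bound q ≥ N − 2 is no restriction, so we assume 0 ≤ q ≤ N − 3 and write

s = N − q − 1,  ℓ = ⌈log₂(N/s)⌉.

**Theorem.** *If N ≥ 5q + 2, then*

**E(N, q) = N − q.**

*If N ≥ 2q + 2, then N − q ≤ E(N, q) ≤ N − q + 1. In all cases,*

**s + ℓ ≤ E(N, q) ≤ s + ℓ + 2.**

In particular, for N ≥ 7 the number N − 1 is also the exact worst case when the roles of the two resources are exchanged, with one conditioning variable per test and no limit on randomization.

## The Idea

Take the complete graph on four variables in the causal order W, X, Y, Z, and let q = 1. To check the edge W → Z we might randomize W and X, and condition on Y to block W → Y → Z. But this opens the path W → Y ← X → Z, and we may not condition on X as well. The edge can be checked only by randomizing Y and leaving Z free.

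The same happens in larger complete graphs. Each of the last s − 1 variables needs an experiment of its own. The experimenter does not know which variables these are, and nature can make her spend ℓ + 1 further experiments locating them. That gives the lower bound.

For the upper bound of N − q we leave two variables free at a time. Call a variable *light* if it has at most q parents, and *heavy* otherwise. Suppose one direction of the edge between the two free variables has already been excluded. Then the experiment finds the parents of both unless both are heavy, in which case it still finds the parents of one. The variable left over is carried into a later experiment with a new partner.

Every graph has at least q + 1 light variables. Each saves an experiment, provided no two of them are paired with each other. One preliminary experiment lets us arrange this for some q + 1 of them, without learning which they are. The total is 1 + N − (q + 1).

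For large q we first sort the variables into a causal sequence of blocks of size at most s, and then handle the blocks in parallel. Sorting is the delicate step, because with bounded conditioning two variables can look adjacent when they are not. A counting argument shows that few variables can be heavy, and four experiments deal with those that can.

Three further consequences contrast with the 2004 results.

1. Single interventions need N experiments when q = N − 3, and no number of them suffices when q ≤ N − 4.
2. Adaptive procedures do better than fixed ones. For q ≥ 1 and N ≥ 5q + 2, a list of experiments chosen in advance needs all N.
3. Holding variables fixed can be a large advantage. For q = ⌊N/10⌋ it reduces the worst case from N − q to O(log N).

## Discussion

For N < 5q + 2 our bounds leave a gap of one or two experiments, which we have not closed. For experiments of intermediate size they leave a factor of about two. Our procedures are deterministic, but random choices could save little when q is small: every complete graph takes at least N − q − 2 experiments to identify, however they are chosen.

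As in Eberhardt et al. (2005), the evidence from an experiment consists of independence facts. The lower bounds do not cover methods that assume a parametric model or compare numerical distributions across experiments. We count experiments only, and make no claim about sample size or computation. The lower bounds use dense graphs, so the corresponding question for sparse graphs is a separate one.

## Appendix: Proofs

### Assumptions

**Acyclicity and sufficiency:** The true structure is a directed acyclic graph G on a set V of N ≥ 3 recorded variables.

**Interventions:** Any set J ⊆ V can be independently randomized. This produces the graph G_J, in which the edges into J are deleted. Variables outside J are *free*.

**Bounded d-separation:** The *answers* of an experiment say, for all x, y and all S ⊆ V ∖ {x, y} with |S| ≤ q, whether S d-separates x and y in G_J. Thus faithfulness and perfect data are needed only for these tests.

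Throughout, 0 ≤ q ≤ N − 3, and s and ℓ are as above. We also put p = q + 2 and r = s − 1 = N − p.

### Definitions

A graph is **consistent** if it is acyclic and gives all the answers obtained so far.

A procedure chooses each experiment as a function of earlier answers. It is **reliable** if it always stops with exactly one consistent graph.

An edge is **excluded** if no consistent graph contains it. A variable is **settled** if it has the same parents in all consistent graphs.

A variable is **light** in a graph if it has at most q parents there, and **heavy** otherwise.

An experiment **splits** two variables if it randomizes exactly one of them.

Two variables are **linked** in an experiment if no set of size at most q separates them. These are the covered pairs of Kocaoglu (2023).

A **sorted partition** is a partition of V into a sequence of blocks such that every edge from a later block to an earlier one is excluded.

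The **family** of a variable consists of it and its parents. A set is **ancestral** if it contains the parents of its members. We write An(T) for the least ancestral set containing T. The **moral graph** of an ancestral set joins two variables when both lie in the family of some member of the set.

We use three standard facts.

**(F1)** S d-separates x and y if and only if S meets every path between them in the moral graph of An({x, y} ∪ S) (Lauritzen et al., 1990). Consequently, if S separates x and y, so does S ∩ An({x, y}) (Tian et al., 1998).

**(F2)** The parents of y separate y from every variable that is neither a parent nor a descendant of y.

**(F3)** If x is randomized and y is free, they are marginally dependent if and only if x is an ancestor of y in G_J. Dependence excludes y → x, and independence excludes x → y. So splitting a pair always excludes one direction.

### Claims

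The theorem follows from Propositions 1 to 3, since ℓ = 1 exactly when N ≥ 2q + 2.

**Proposition 1:** *If N ≥ 5q + 2, there is a reliable procedure that uses N − q experiments.*

**Proof:** *The first experiment.* Leave a set P of 3q + 1 variables free and randomize its complement Q, so that |Q| ≥ 2q + 1. For c ∈ P let R(c) be the set of members of Q that are marginally dependent with c. By (F3) these are the ancestors of c in G_Q that lie in Q. So R(c) consists of ancestors of c in G and contains all parents of c in Q. Also, an edge c′ → c within P implies R(c′) ⊆ R(c).

Group the members of P by the value of R. List P in nondecreasing order of |R|, keeping each group together. Let B be the group containing entry q + 1, let R(B) be its value, and let ρ = |R(B)|. Let P′ be the initial part of the list through the end of B. Then |P′| ≥ q + 1, and

(∗) every member of P′ has at most ρ parents in Q, and its other parents lie in P′.

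Choose sets X and Z, each of size q + 1, as follows.

- If |B| ≥ q + 1, take X ⊆ B and Z ⊆ Q. When ρ ≤ q, take Z disjoint from R(B). This is possible because |Q| ≥ 2q + 1.
- If |B| ≤ q, then |P′| ≤ 2q. Take X ⊆ Q and Z ⊆ P ∖ P′.

*Some set L of q + 1 light variables of G is disjoint from X or from Z.* Fix a topological order of G and let A consist of its first q + 1 variables. This set is ancestral and its members are light. If it misses X or Z, take L = A.

Otherwise let m = |A ∩ Z|. One of X and Z lies in P, so A contains some c ∈ P ∩ (X ∪ Z). Then R(c) ⊆ A ∖ {c}, and ρ ≤ |R(c)| ≤ q. In both cases of the construction, R(c), Z and P′ are therefore pairwise disjoint. Hence

|A ∩ P′| ≤ q + 1 − ρ − m.

It follows that P′ ∖ A has at least m members. By (∗), each of its first m members in the topological order has at most

ρ + |A ∩ P′| + m − 1 ≤ q

parents. Replacing A ∩ Z by these m variables gives a set L disjoint from Z. The procedure does not need to know L.

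*The remaining experiments.* A *pair experiment* leaves exactly two variables free. It *succeeds* if both are settled afterwards. By Lemma 2 below, a pair experiment on a previously split pair can fail only if both variables are heavy, and it then settles one of them. We say that the other *waits*.

Match X with Z arbitrarily and run the q + 1 pair experiments. The first experiment split each of these pairs. Afterwards,

(number of successes) + (number of waiting variables) = q + 1.

Now take the N − 2q − 2 variables y outside X ∪ Z one at a time.

- If some variable w is waiting, run the pair experiment on w and y. This pair was split by the previous pair experiment involving w. A success removes w from the waiting list, and a failure leaves exactly one of w and y on it. The displayed equation is preserved.
- If no variable is waiting, leave only y free. This settles y, by Lemma 1 with A = ∅.

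Suppose some variable is still waiting at the end. The waiting list never grows during this last stage, so it was never empty, and every variable took part in a pair experiment. The first pair experiment of each member of L was a success. These experiments are distinct, because no initial pair lies inside L and every later pair contains a waiting variable, which is heavy. So there were q + 1 successes, contradicting the displayed equation.

All variables are therefore settled, after 1 + (q + 1) + (N − 2q − 2) = N − q experiments. Q.E.D.

**Lemma 1:** *Let y be free in experiment J, and let A ⊆ V ∖ {y} have at most q + 1 members. Suppose that in every consistent graph G, the set A is ancestral in G_J and contains all free parents of y. Then y is settled.*

**Proof:** Parents of y are connected to y given any set. Let x be a non-parent.

If x ∈ A, then A ∖ {x} separates x from y. Indeed, An(A ∪ {y}) in G_J consists of A, y and some randomized parents of y. Among the families of these variables, any that contains x lies inside A. So every neighbor of x in the moral graph is conditioned on.

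If x ∈ J ∖ A, the same description shows that x is not an ancestor of y in G_J, so the empty set separates them. Free variables outside A are non-parents by hypothesis. Tests with at most q conditioning variables thus determine the parents of y. Q.E.D.

**Lemma 2:** *Suppose v → u is excluded. The experiment that leaves only u and v free settles u. If u or v is light in the true graph, it also settles v.*

**Proof:** Lemma 1 with A = ∅ settles u. If u is light, Lemma 1 with A the family of u settles v.

Suppose v is light. In every consistent graph, v has no children after the intervention. By (F2), in every consistent graph in which v is light, its parents are exactly the variables linked to it. The true graph is one of these, so at most q variables are linked to v. Parents of a free variable are always linked to it, so v is light in every consistent graph. Hence v is settled. Q.E.D.

**Proposition 2:** *There is a reliable procedure that uses at most s + ℓ + 2 experiments, and at most s + 2 if ℓ = 1.*

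**Proof:** We first find a sorted partition with blocks of size at most s.

If ℓ = 1, divide V into two cells of size at most s and randomize each in turn. Lemma 4 below gives the partition after these two experiments.

If ℓ ≥ 2, divide V into 2^(ℓ−2) classes of size at most 4s and number them in binary. For each of the ℓ − 2 digits, randomize the classes in which that digit is 1. Let K be the set of variables that are heavy in at least one graph consistent at this point. By Lemma 3 below, |K| ≤ 4s + 2r < 6s.

Divide K into six cells of size at most s, labeled by the six two-element subsets of {1, 2, 3, 4}. Divide what remains of each class into four cells of size at most s, labeled {1}, {2}, {3} and {4}. Empty cells are ignored. For t = 1, …, 4, randomize the cells whose labels contain t.

We check the hypothesis of Lemma 4. Let y lie in a cell with label λ, and let Γ be a different cell, with label μ. If λ ⊄ μ, an index in λ ∖ μ gives condition (a).

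If λ ⊆ μ, then λ has one element, because the two-element labels are used once each. So y ∉ K. An index outside μ gives an experiment that leaves y and Γ free. If μ has two elements, the index in μ ∖ λ completes condition (b). If μ = λ, then y and Γ lie in different classes. One of the first ℓ − 2 experiments randomized exactly one of those classes, which gives (a) or completes (b). So we have the partition after ℓ + 2 experiments.

*We now settle every variable with s more experiments.* List the variables block by block, and let B be the block containing position p. Let D be the union of the earlier blocks and C the union of the later ones. Then

|D| ≤ q + 1 < |D| + |B|.

At step t = 1, …, s, leave free the t-th member of each block up to and including B, where such a member exists. Also leave free one unsettled c ∈ C, if any remains. Randomize everything else. Lemma 1 applies in three ways.

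- A free y ∈ D is settled. Take A to be the union of the blocks up to and including that of y, with y removed. It is ancestral after the intervention, because the rest of the block of y is randomized.
- The free b ∈ B is settled. Take A = D.
- For c, take A to be the union of D and the family of b, which is now known. If t > |B|, take A = D. This set is ancestral after the intervention and contains every other free variable. So c is settled whenever |A| ≤ q + 1.

The last inequality holds at the s − |B| steps with t > |B|. It also holds when b is among the first q + 1 − |D| members of B in a fixed topological order of the true graph. That makes at least

(s − |B|) + (q + 1 − |D|) = N − |B| − |D| = |C|

steps, so all of C is settled as well. Q.E.D.

**Lemma 3:** *Suppose V is divided into classes of size at most n, and every pair from different classes has been split. Then at most n + 2r variables are heavy in some consistent graph.*

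**Proof:** Let K be the set of these variables. For each y ∈ K, at most N − 1 − (q + 1) = r edges into y are excluded. At least |K|(|K| − n)/2 pairs in K come from different classes, and by (F3) each has an excluded edge. So |K|(|K| − n)/2 ≤ r|K|. Q.E.D.

**Lemma 4:** *Let V be divided into cells. Suppose that for every cell Γ and every y ∉ Γ, one of the following holds.*

*(a) Some experiment has randomized y and left all of Γ free.*

*(b) Some experiment has randomized all of Γ and left y free, another has left all of Γ ∪ {y} free, and y is light in every consistent graph.*

*Then there is a sorted partition in which each block lies inside a cell.*

**Proof:** For each y and Γ, fix a condition that holds. Let J be the experiment in (a), or the second experiment in (b). Given a consistent graph G and x ∈ Γ, define y ⊲ x as follows.

- Under (a), y is an ancestor of x in G_J.
- Under (b), there is a chain y = z₀, z₁, …, z_m = x, with z₁, …, z_m ∈ Γ, in which each term is linked to the next in J and is a proper ancestor of it in G_J.

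Since Γ is free in J, three properties are immediate.

1. If y ⊲ x, then y is a proper ancestor of x in G.
2. If y → x joins different cells, then y ⊲ x.
3. If y ⊲ u and u → v lies within a cell, then y ⊲ v.

*The relation ⊲ is the same for all consistent graphs.* Under (a) this is (F3). Under (b), take a shortest chain from y to x for G, and let G′ be another consistent graph. The two graphs have the same links. It remains to show that each term of the chain is a proper ancestor of the next in G′_J. We use induction along the chain.

The variable y is light in G′ and linked to z₁. By (F2), z₁ is a parent or a descendant of y in G′_J. If it were a parent, z₁ and y would be marginally dependent in the first experiment of (b). Then z₁ would be an ancestor of y in G, contradicting acyclicity. So z₁ is a descendant of y in G′_J.

Now let u, v, w be consecutive terms, with u already shown to be a proper ancestor of v in G′_J. The chain is shortest, so u and w are not linked. By (F1) some set S of size at most q, consisting of ancestors of u or w in G′_J, separates them there. By consistency, S separates them in G_J too.

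Suppose v ∉ S. In G_J the two links give paths that avoid S, one from u to v in the moral graph of An({u, v} ∪ S), and one from v to w in that of An({v, w} ∪ S). Since v is an ancestor of w in G_J, both paths lie in the moral graph of An({u, w} ∪ S). This contradicts separation.

Hence v ∈ S, so v is an ancestor of u or w in G′_J. Acyclicity rules out u, which completes the induction.

Let ≺ be the transitive closure of ⊲. By property 1 it is irreflexive. Put h(v) = |{x : x ≺ v}|, a number that depends only on the answers. For an edge u → v of any consistent graph, property 3 gives h(u) ≤ h(v) if the edge lies within a cell, and property 2 gives h(u) < h(v) otherwise.

Put two variables in one block when they have the same cell and the same value of h. List the blocks by nondecreasing h, breaking ties arbitrarily. This is a sorted partition. Q.E.D.

**Comment:** Using labels none of which contains another, to test both directions of every pair, is the familiar method of completely separating systems (Hyttinen et al., 2013; Kocaoglu et al., 2017). Applied to all cells it would cost about ½ log₂ ℓ extra experiments. Lemma 4 shows that only the possibly heavy variables need it. Its inductive step is a form of the first orientation rule of Meek (1995); versions of that rule for bounded conditioning appear in Spirtes (2001) and Kocaoglu (2023).

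**Proposition 3:** *Every reliable procedure uses at least s + ℓ experiments on some complete graph.*

**Proof:** Number the variables of a complete graph 1, …, N in causal order. An experiment *serves* a position j > p if it leaves j free and randomizes all of p, …, j − 1. It serves at most one position. Call it *idle* if it serves none. In particular it is idle if position p is free, or if all of the s positions p, …, N are randomized.

By Lemma 5(ii) below, deleting the edge 1 → j changes no answer of an experiment that does not serve j. A reliable procedure must therefore serve each of the s − 1 positions after p. It remains to find an order for which ℓ + 1 of its experiments are idle.

We adapt the block-splitting adversary of Eberhardt et al. (2005) and Shanmugam et al. (2015). Nature keeps a sequence of blocks, initially just V. At each experiment it replaces every block by its free part and its randomized part, in an order of its choosing. By Lemma 5(i), all complete graphs that respect the sequence give the same answers so far, and nature returns those answers. The procedure cannot stop while any block has two members.

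In each of the first ℓ − 1 experiments, nature puts the larger part of the last block last. That block keeps at least N/2^(ℓ−1) > s members. So positions p, …, N are all free or all randomized, and these experiments are idle.

In experiment ℓ, nature puts the randomized part of the last block last. If that part has at least s members, it covers p, …, N. Otherwise the free part covers both p − 1 and p. In either case the experiment is idle, and position p lies in a block B with at least two members.

Some later experiment must leave a member b of B free, or B would never be split. At the first such experiment, nature commits to an order that respects the blocks and has b in position p. This experiment is idle too. The total is at least (ℓ + 1) + (s − 1). Q.E.D.

**Lemma 5:** *Let G be the complete graph with causal order 1, …, n.*

*(i) The answers of an experiment depend only on the relative order of the pairs that it splits.*

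*(ii) Deleting the edge i → j changes no answer if j is randomized, or if some free z satisfies max(i, q + 2) ≤ z < j.*

**Proof:** Consider a test of x and y given S. Let w be the last free member of {x, y} ∪ S, or 0 if there is none. The moral graph in (F1) consists of a clique on 1, …, w and some isolated variables. So x and y are connected if and only if x, y ≤ w. This says that each of x and y is free or precedes a free member of {x, y} ∪ S, which proves (i).

For (ii), if j is randomized, the edge is deleted by the experiment anyway. So let j be free and let z be as stated. Deleting an edge preserves separations. We must show that x, y ≤ w remain connected.

If w ≠ j, or if neither x nor y is i, they still lie together in the family of w. Otherwise w = j and, say, x = i. The variable z is either x or a parent of j, so it belongs to the ancestral set. Its family {1, …, z} contains x and at least q + 1 other variables. One of these, t, lies outside S. In the moral graph, x is adjacent to t. Either t = y, or t and y are adjacent because both lie in the family of j. So x and y are connected. Q.E.D.

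**Comment:** A list of experiments fixed in advance must serve position N in every order. So for every y and every r other variables, some experiment must leave y free and randomize those r. Bassalygo's bound (see D'yachkov and Rykov, 1982) says that a list with this property has at least min{N, (r + 1)(r + 2)/2} members. For q ≥ 1 and N ≥ 5q + 2 this minimum is N. The saving in Proposition 1 is thus due entirely to adaptivity.

We next limit the size of the experiments. Let σ(N, k) be the least number of sets of size at most k that split all pairs of N variables. This is the separating system number of Katona (1966).

**Proposition 4:** *Suppose each experiment randomizes at most k variables.*

*(i) A reliable procedure exists if and only if k ≥ r, that is, k + q ≥ N − 2.*

*(ii) In that case the least worst case number of experiments is at least max{σ(N, k), s + ℓ} and at most σ(N, k) + r + 6⌈log₂(2r + 1)⌉ + 1. The ratio of these bounds is at most 2 + o(1) as N grows.*

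*(iii) For k = 1 and q = N − 3, that number is exactly N.*

**Proof:** Serving position N of a complete graph requires randomizing r variables, so k ≥ r is necessary. The bound s + ℓ is Proposition 3. The bound σ(N, k) is due to Shanmugam et al. (2015). It holds because a block-splitting adversary keeps two variables in one block until they are split.

For the upper bound, run σ(N, k) experiments that split all pairs, and one passive observation. By Lemma 3 with n = 1, the set K of possibly heavy variables has at most 2r + 1 ≤ 3k members. Number them with ⌈log₂(2r + 1)⌉ binary digits. For each digit and each of its two values, divide the members of K having that value into at most three sets of size at most k, and randomize each set in turn.

Apply Lemma 4 with single variables as cells. Condition (a) holds whenever y ∈ K. For y ∉ K, a splitting experiment gives (a), or gives (b) together with the passive observation. We obtain a topological order 1, …, N common to all consistent graphs.

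The passive observation settles each j ≤ p, by Lemma 1 with A = {1, …, j − 1}. For each of the r positions j > p, randomize p, …, j − 1. This involves at most r variables and settles j, by Lemma 1 with A = {1, …, q + 1}. The claim about the ratio follows because the lower bound is at least each of σ(N, k), r and log₂ N. This proves (i) and (ii).

For (iii), note that p = N − 1. Randomize each variable in turn. Lemma 4 gives a common topological order. By Lemma 1, the experiment on position N settles all earlier variables, and the experiment on position N − 1 settles position N.

Conversely, let nature keep the variables that have never been randomized in the last block. At least N − 2 experiments, all idle, are needed to reduce that block to two variables. When one of the two is first randomized, nature puts it in position N, so this experiment is also idle. One more is needed to serve position N. Q.E.D.

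### Other Types of Experiments

Suppose an experiment may also hold some variables at fixed values. We model this by deleting those variables from the graph, and assume that the answers are faithful to what remains. A fixed variable blocks paths without occupying a place in the conditioning set.

**Proposition 5:** *If experiments may fix and randomize any variables, the least worst case number of experiments is*

Θ( min{N, N²/(q + 1)²} + log N ).

**Proof:** N experiments always suffice, by Lemma 1. Alternatively, divide V into O(N/(q + 1)) groups of size at most ⌊q/2⌋ + 1. For each two groups, fix all other variables and observe. At most q + 2 variables remain, so every test among them is available and their adjacencies are found. A further ⌈log₂ N⌉ experiments split all pairs, and so direct every edge by (F3).

For the lower bound, an experiment now divides each of nature's blocks into at most three parts. At least log₃ N experiments are therefore needed.

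Next, in a complete graph, consider the ⌊N²/4⌋ edges i → j with i ≤ N/2 < j. Each must be *exposed* by some experiment, meaning that its deletion would change an answer. Given an experiment, rank the unfixed variables in causal order. They form a complete graph, to which Lemma 5 applies. An exposed edge has i unfixed and j free.

At most (q + 1)²/4 exposed edges have j of rank at most q + 1. If j has larger rank, Lemma 5(ii) shows that j must be the first free variable that both lies in the second half and has rank at least q + 2. That accounts for at most N/2 edges. So at least

⌊N²/4⌋ / (N/2 + (q + 1)²/4)

experiments are needed. Q.E.D.
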